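# THE SPARSITY OF LEARNING BY NONSYMMETRIC KERNELS WITH ℓ¹-REGULARIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the nonzero coefficients produced by least-square regression with $\ell^1$-regularizer in a data dependent hypothesis space. For every bounded kernel, symmetric or not, their asymptotic fraction is at most the larger of the masses that the noise puts at the two endpoints of its support. For every bounded noise distribution this value is attained by a $C^\infty$ kernel. Hence the algorithm is asymptotically sparse for all kernels if and only if the noise has no atom at an endpoint. Interior atoms play no role, however heavy they are. The proof rests on a one-sided anticoncentration theorem for the faces of a polyhedron. For noise of finite Fisher information and Hölder kernels we also find the sharp growth exponent of the number of nonzero coefficients.

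*Key words and phrases:* Learning theory, Nonsymmetric kernel, Data dependent hypothesis spaces, Sparsity, Anticoncentration.

## 1. INTRODUCTION

Let $(X,d)$ be a compact metric space. Let $\rho$ be a probability measure on $X\times[-M,M]$ with marginal distribution $\rho_X$, conditional distributions $\rho(\cdot|x)$ and regression function $f_\rho$. A kernel is a measurable function $K:X\times X\to[-\kappa,\kappa]$. Given a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ drawn independently from $\rho$, the algorithm considered here returns $f_{\mathbf z,\lambda}=\sum_jc_jK(\cdot,x_j)$, where $c\in\mathbb R^m$ minimizes

$$\frac1m\sum_{i=1}^m\Big(\sum_{j=1}^mc_jK(x_i,x_j)-y_i\Big)^2+\lambda\sum_{j=1}^m|c_j|.\tag{1.1}$$

Xiao and Zhou [21] derived learning rates for (1.1) with $\lambda=m^{-\theta}$. Their bound tends to zero only if $0<\theta<1/2$. They pointed to sparsity as a benefit of the $\ell^1$-regularizer and left it for later study. We ask when the algorithm is in fact sparse.

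**Definition 1.** Let $N(\mathbf z,\lambda)$ be the least number of nonzero coefficients of a minimizer of (1.1).

The answer involves the following quantity.

**Definition 2.** The *edge mass* of a compactly supported probability measure $\nu$ on $\mathbb R$ is

$$p(\nu)=\max\big\{\nu(\{\min\operatorname{supp}\nu\}),\ \nu(\{\max\operatorname{supp}\nu\})\big\}.$$

We say that $\rho$ satisfies *condition $E_p$* if all $\rho(\cdot|x)$ lie in a weakly closed set $\mathcal M$ of probability measures on $[-M,M]$, each of edge mass at most $p$.

**Example 1.** If $y=f_\rho(x)+\xi$, where $\xi$ is independent of $x$ and has law $\nu$, then $E_p$ holds with $p=p(\nu)$. If $y=\pm1$ and each label has conditional probability at least $b$, then $E_p$ holds with $p=1-b$.

Our main result needs no assumption on the marginal distribution or on the regularity of $K$ and $f_\rho$.

**Theorem 1.** *Suppose $\rho$ satisfies condition $E_p$. For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon,\kappa,M$ and $\mathcal M$, such that if $m\ge C$ and $m\lambda^2\ge C$, then with confidence $1-e^{-m/C}$,*

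$$N(\mathbf z,\lambda)\le(p+\varepsilon)m.$$

*In particular, if $m\lambda_m^2\to\infty$, then $\limsup_m N(\mathbf z,\lambda_m)/m\le p$ almost surely.*

Smoothness, symmetry and positivity of the kernel do not improve this bound.

**Theorem 2.** *Let $\nu$ be a probability measure on $[-M,M]$ with positive mean, and let $0<\lambda_m\to0$. Let $\rho_X$ be the natural measure on the middle-third Cantor set $X$, and let $\rho(\cdot|x)=\nu$ for all $x$. There is a positive semi-definite $C^\infty$ kernel on $\mathbb R^2$ for which, almost surely,*

$$\limsup_{m\to\infty}\frac{N(\mathbf z,\lambda_m)}m\ge\nu(\{\max\operatorname{supp}\nu\}).$$

*Moreover $X$, $K$ and $\rho$ satisfy all the hypotheses of [21, Theorem 1], with $s=2$.*

Replacing $y$ by $-y$ does not change $N(\mathbf z,\lambda)$. Taking $f_\rho=1$ or $f_\rho=-1$ therefore gives an exact formula for each noise distribution.

**Corollary 1.** *Consider additive noise with a centered, compactly supported law $\nu$, and let $\lambda=m^{-\theta}$ with $0<\theta<1/2$. The largest almost sure value of $\limsup_m N(\mathbf z,\lambda)/m$, over all input distributions, bounded regression functions and bounded kernels, equals $p(\nu)$. Thus $N(\mathbf z,\lambda)=o(m)$ in all these problems if and only if $\nu$ has no atom at either endpoint of its support.*

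The value is $1$ without noise and $1/2$ for symmetric two-valued noise. It is $0$ for noise that vanishes with probability $0.99$ and is otherwise uniform on $[-1,1]$.

For smooth noise there is a polynomial rate under the geometric conditions of [21].

**Theorem 3.** *Let $0<\beta\le1$.*

*(a) Suppose $X$ can be covered by at most $C_\eta r^{-\eta}$ balls of radius $r$ for each $0<r\le1$, and $|K(x,t)-K(x',t)|\le C_\beta d(x,x')^\beta$. Suppose each $\rho(\cdot|x)$ has a density $q$, absolutely continuous on $\mathbb R$, with $\int_{q>0}(q')^2/q\le F$. Then for $m\ge2$ and $0<\lambda\le1$,*

$$\mathbb E N(\mathbf z,\lambda)\le C\Big(\frac{m\log(2m)}{\lambda^2}\Big)^{\frac{\eta}{2\eta+2\beta}},$$

*where $C$ depends only on $\eta,\beta,C_\eta,C_\beta,M,F$.*

*(b) Let $\eta\in\mathbb N$, $X=[0,1]^\eta$ and $\lambda=m^{-\theta}$ with $0<\theta<1/2$. There are a measure $\rho$ as in (a), a constant $c>0$, and kernels $K_m$, uniformly bounded and uniformly Hölder of order $\beta$ in both variables, such that $\mathbb EN(\mathbf z,\lambda)\ge c(m/\lambda^2)^{\eta/(2\eta+2\beta)}$ for all large $m$.*

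**Remark 1.** Add to each output an independent, bounded, centered variable of finite Fisher information. This leaves $f_\rho$ unchanged and enforces both $E_0$ and the noise condition of Theorem 3. So the learning rates of [21] can always be achieved together with a polynomially small expected fraction of nonzero coefficients.

**Remark 2.** The constant in Theorem 1 comes from compactness arguments and is not explicit. The kernel in Theorem 2 depends on $\nu$ and $\{\lambda_m\}$, and the bound is reached along a subsequence. Particular kernels may give much sparser solutions.

For regularization by a Hilbert space norm, the limiting fraction was found by Steinwart [18]. With a Gaussian kernel it is twice the Bayes risk for the hinge loss and $1$ for the least-square loss. For (1.1), learning rates were improved in [16, 17], and [17] proves that the fraction tends to zero for the nonconvex $\ell^q$-regularizers with $q<1$. The sparsity result of [6] concerns a different algorithm built on empirical eigenfunctions. General support bounds for the Lasso, as in [2], use restricted eigenvalue conditions and a sparse target.

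For Gaussian noise, the expected support size equals the degrees of freedom [22, 4]. Theorem 3 uses the divergence formula behind this identity. Related sparsity results for maximum likelihood in Gaussian mixtures appear in [13, 8], and [9] obtains sparsity there by a random perturbation. To our knowledge, no earlier result identifies the limiting fraction for (1.1).

Theorems 1 and 2 are proved in Section 6, and Theorem 3 in Section 5.

## 2. REDUCTION TO A POLYHEDRON

Fix the inputs. Write $A=(K(x_i,x_j))_{i,j}$, denote its columns by $a_j$, and let $\|\cdot\|$ be the Euclidean norm. A vector $c$ minimizes (1.1) if and only if

$$g:=\frac2{\lambda m}A^T(y-Ac)\quad\text{satisfies}\quad |g_j|\le1\ \text{for all }j,\qquad g_j=\operatorname{sign}c_j\ \text{if }c_j\ne0.\tag{2.1}$$

Comparison with the zero vector gives

$$\|c\|_1\le M^2/\lambda,\qquad\|y-Ac\|_1\le mM.\tag{2.2}$$

The columns used by a sparsest minimizer are linearly independent. Otherwise we could move $c$ along a linear relation among them. The objective is affine, hence constant, along this motion until a coefficient vanishes.

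**Definition 3.** Let $D=\{u\in\mathbb R^m:\langle a_j,u\rangle\le b_j,\ 1\le j\le n\}$, with arbitrary vectors $a_j$. Constraint $j$ is *tight* at $u\in D$ if $\langle a_j,u\rangle=b_j$. The *rank* of $u$ is the dimension of the span of the $a_j$ that are tight at $u$.

**Lemma 1.** *For every $\delta>0$ there is $C=C(\delta,\kappa,M)$ with the following property. If $m\ge C$ and $m\lambda^2\ge C$, there is a family of at most $e^{\delta m/2}$ polyhedra, each given by $m$ constraints, that depends only on $A$ and $\lambda$. For every $y\in[-M,M]^m$, one of them contains a point $u$ of rank at least $N(\mathbf z,\lambda)-\delta m$ with $\|u-y\|^2\le\delta m$.*

*Proof.* Let $c$ be a sparsest minimizer and put $R=\max\{M^2,2M\}/\lambda$. By (2.2), $Ac$ lies in the convex hull of the $2m$ vectors $\pm Ra_j$, and $g$ lies in the corresponding hull of the rows of $A$.

We use Maurey's argument [12]. The average of $q$ independent draws from a convex combination of these vectors has mean square error at most $R^2\kappa^2m/q$. Take $q=\lceil R^2\kappa^2/\delta\rceil$. Then $Ac$ and $g$ are within $\sqrt{\delta m}$ of such averages $\tilde f$ and $\tilde g$. There are at most $\binom{2m+q}q^2$ possible pairs. This is at most $e^{\delta m/2}$ once $q/m$ is small enough.

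Choose $\sigma_j=\pm1$ with $\sigma_j\tilde g_j\ge0$, and put

$$D=\{u:\sigma_j\langle a_j,u-\tilde f\rangle\le\lambda m/2,\ 1\le j\le m\}.$$

By (2.1) the point $u=y-Ac+\tilde f$ lies in $D$, and $\|u-y\|^2\le\delta m$. If $c_j\neq0$ and constraint $j$ is not tight, then $|g_j-\tilde g_j|\ge1$. This happens for at most $\delta m$ indices. ∎

The next two sections prove the following result.

**Proposition 1.** *Let $\mathcal M$ be as in Definition 2. For every $\varepsilon>0$ there are $\delta>0$ and $n_0$ with the following property. Let $\xi\in\mathbb R^m$ have independent coordinates with laws in $\mathcal M$, and let $D\subset\mathbb R^m$ be given by $n\ge n_0$ constraints. Then*

$$\mathbb P\big\{\text{some }u\in D\text{ has rank}\ge(p+\varepsilon)n\text{ and }\|u-\xi\|^2\le\delta n\big\}\le e^{-\delta n}.$$

The closest classical statement is Odlyzko's lemma [11]. Its proof bounds the probability of an affine subspace of codimension $k$ by the $k$-th power of the largest atom. To replace the largest atom by the edge mass, we must also use the constraints that are not tight.

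## 3. ESTIMATING THE RANK FOR WELL CONDITIONED CONSTRAINTS

In Sections 3 and 4 we may assume $p<1$ and $\varepsilon<1$. By translating $D$ and centering the members of $\mathcal M$, we may also assume $\mathbb E\xi=0$. The set $\mathcal M$ is weakly compact and contains no point mass, so all its variances are at least some $\sigma^2>0$. Constants may depend on $\mathcal M$.

We use Talagrand's inequality [19]. If a vector $\zeta$ has independent coordinates bounded by $B$, and $\Psi$ is convex and $L$-Lipschitz, then

$$\mathbb P\{|\Psi(\zeta)-\mathbb E\Psi(\zeta)|\ge t\}\le Ce^{-ct^2/(BL)^2},\tag{3.1}$$

with absolute constants $C,c>0$.

The edge mass enters through the next lemma.

**Lemma 2.** *For every $\varepsilon>0$ there is $\tau>0$ such that $\Phi(w)=(w+\tau)_+-2w_+$ satisfies*

$$\mathbb E\,\Phi(\langle v,\xi\rangle-t)\le(p+\varepsilon)\tau\qquad\text{for all }t\in\mathbb R\text{ and }\tfrac12\le\|v\|\le1.$$

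*Proof.* Write $U=\langle v,\xi\rangle$. We claim that for some $\tau>0$, independent of $m,v,t$ and the coordinate laws,

$$\mathbb P\{U>t-\tau\}>p+\varepsilon\quad\Longrightarrow\quad\mathbb E(U-t)_+\ge\tau.\tag{3.2}$$

Otherwise take counterexamples with $\tau\to0$. The variables $U$ are centered with bounded variances, so the numbers $t$ are bounded. Along a subsequence, $t\to t_\infty$ and $U\to U_\infty$ in law. Then $U_\infty\le t_\infty$ almost surely, and $\mathbb P\{U_\infty=t_\infty\}\ge p+\varepsilon$.

If $\max_i|v_i|\to0$, Lindeberg's theorem makes $U_\infty$ a nondegenerate Gaussian variable, which is impossible. Otherwise, separating the largest coefficient and passing to a further subsequence, we obtain $U_\infty=a\zeta+U'$ in law. Here $a\ne0$, the law of $\zeta$ lies in $\mathcal M$, and $U'$ is independent of $\zeta$. A sum of two independent variables equals its essential supremum only when both summands equal theirs. Hence $\mathbb P\{U_\infty=t_\infty\}\le p$, a contradiction.

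By (3.2), $\tau\,\mathbb P\{U>t-\tau\}\le(p+\varepsilon)\tau+\mathbb E(U-t)_+$. It remains to note that $\Phi(w)\le\tau\mathbf 1_{w>-\tau}-w_+$. ∎

**Lemma 3.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Consider $n$ constraints $\langle v_j+w_j,u\rangle\le b_j$, where*

$$\tfrac12\le\|v_j\|\le1,\qquad\sum_jv_jv_j^T\preceq2\,\mathrm{Id},$$

*and all $w_j$ lie in a subspace $W$ of dimension at most $\delta n$. With probability at least $1-Ce^{-\delta n}$, every $u$ that satisfies all the constraints and $\|u-\xi\|^2\le\delta n$ has at most $(p+\varepsilon)n$ tight constraints.*

*Proof.* It suffices to obtain $p+5\varepsilon$. Take $\tau$ and $\Phi$ from Lemma 2. The function $\Phi$ is $1$-Lipschitz, is nonnegative on $(-\infty,0]$, and has $\Phi(0)=\tau$.

Put $U_j=\langle v_j,\xi\rangle$. Choose a constant $B$ such that $\mathbb E(|U_j|-B)_+\le\varepsilon\tau$, and let $[\,\cdot\,]$ denote truncation to $[-B,B]$. For $u$ as in the statement, set $t_j=b_j-\langle w_j,u\rangle$. Round $[t_j]$ down to a point $\bar t_j$ of a fixed grid with mesh $\varepsilon\tau$ and $G$ points.

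We have $[\langle v_j,u\rangle]\le[t_j]$, with equality for tight $j$. Also

$$|U_j-[\langle v_j,u\rangle]|\le(|U_j|-B)_++|\langle v_j,\xi-u\rangle|,\qquad\sum_j|\langle v_j,\xi-u\rangle|\le\sqrt{2\delta}\,n.$$

So the number $T$ of tight constraints satisfies

$$\tau T\le\Psi_{\bar t}(\xi)+\varepsilon\tau n+\sqrt{2\delta}\,n,\qquad\Psi_{\bar t}(\xi):=\sum_j\big(\Phi(U_j-\bar t_j)+(|U_j|-B)_+\big).$$

For fixed $\bar t$, Lemma 2 gives $\mathbb E\Psi_{\bar t}\le(p+2\varepsilon)\tau n$. The function $\Psi_{\bar t}$ is a difference of two convex functions with Lipschitz constants at most $2\sqrt{2n}$. By (3.1), it exceeds $(p+3\varepsilon)\tau n$ with probability at most $Ce^{-c\varepsilon^2\tau^2n}$.

The vector $\bar t$ is determined by the position of the projection of $u$ onto $W$ relative to $Gn$ fixed half-spaces. It therefore takes at most

$$\sum_{i\le\delta n}\binom{Gn}i\le(eG/\delta)^{\delta n}$$

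values. A union bound proves the lemma when $\delta$ is small enough. ∎

## 4. ESTIMATING THE RANK FOR ARBITRARY CONSTRAINTS

Columns of kernel matrices can be very badly conditioned, so Lemma 3 does not apply directly. We need two more tools. The first is a Fourier estimate in the manner of Halász [7]. The use of the Brascamp–Lieb inequality in such estimates follows [1, 15].

**Lemma 4.** *There is $C_0$ such that for every orthogonal projection $P$ with diagonal entries $h_i$, every $b\in\mathbb R^m$, $\omega>0$ and $0<h\le1$,*

$$\mathbb P\{\|P(\xi-b)\|^2\le\omega\}\le e^{\omega/(2h)}\,(C_0\sqrt h)^{\sum_{i:\,h_i\le h}h_i}.$$

*Proof.* Let $\varphi_i$ be the characteristic function of $\xi_i$. Let $G$ be a standard Gaussian vector in the range of $P$, and $g$ a standard Gaussian number.

The geometric Brascamp–Lieb inequality [1] states that $\mathbb E\prod f_i(\langle G,w_i\rangle)^{h_i}\le\prod(\mathbb Ef_i(g))^{h_i}$ for functions $f_i\ge0$ and unit vectors $w_i$ with $\sum h_iw_iw_i^T=P$. Take $w_i=Pe_i/\sqrt{h_i}$ for $h_i>0$. This gives

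$$\mathbb Ee^{-\|P(\xi-b)\|^2/(2h)}\le\mathbb E\prod_i|\varphi_i(G_i/\sqrt h)|\le\prod_i\Big(\mathbb E\big|\varphi_i(g\sqrt{h_i/h})\big|^{1/h_i}\Big)^{h_i}.\tag{4.1}$$

Each expectation on the right is at most $1$.

Let $\xi_i'$ be an independent copy of $\xi_i$. There is a constant $c_0>0$ with $\mathbb P\{|\xi_i-\xi_i'|\ge c_0\}\ge c_0$. Let $\zeta$ have the law of $|\xi_i-\xi_i'|$ conditioned on this event. From $|\varphi_i(t)|^2=\mathbb E\cos t(\xi_i-\xi_i')$ and Jensen's inequality,

$$|\varphi_i(t)|^{1/h_i}\le\mathbb E\exp\{-c_0(1-\cos t\zeta)/(2h_i)\}.$$

The function $w\mapsto\exp\{-c_0(1-\cos w)/(2h_i)\}$ has integral at most $C\sqrt{h_i}$ over a period. Given $\zeta$, the variable $g\zeta\sqrt{h_i/h}$ modulo $2\pi$ has density at most $C(1+\sqrt{h/h_i})$. So the $i$-th expectation in (4.1) is at most $C_0\sqrt h$ when $h_i\le h$. Markov's inequality completes the proof. ∎

The second tool is a version of the sign-flipping argument of Wendel [20].

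**Lemma 5.** *Fix vectors $z,a_1,\dots,a_k$. Let $\mathcal C$ be the convex cone generated by $\epsilon_1a_1,\dots,\epsilon_ka_k$, with independent uniform signs $\epsilon_j$. Let $V$ be the span of the $a_j$ indexed by a uniformly random subset of $\{1,\dots,k\}$. Then the norms of the projections of $z$ onto $\mathcal C$ and onto $V$ have the same distribution.*

*Proof.* Let $\mathcal C_0$ be a finitely generated cone, $z_0$ the projection of $z$ onto it, and $a$ a vector. For one choice of sign, $\langle z-z_0,\pm a\rangle\le0$. Adding that generator leaves the distance from $z$ unchanged.

The two cones $\mathcal C_0\pm\mathbb R_+a$ have union $\mathcal C_0+\mathbb Ra$. Their distances from $z$ are therefore $\operatorname{dist}(z,\mathcal C_0)$ and $\operatorname{dist}(z,\mathcal C_0+\mathbb Ra)$, in some order. So a randomly signed ray can be replaced by a fair choice between $\{0\}$ and the whole line, without changing the law of the distance.

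Do this for each generator in turn. The squared norm of the projection is $\|z\|^2$ minus the squared distance. ∎

Below, $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy, and $\mathcal L$ denotes a law. For any event $E$ and probability measures $\mathbb P_1,\mathbb P_2$,

$$\mathbb P_1(E)\log\frac1{\mathbb P_2(E)}\le\mathrm{KL}(\mathbb P_1\|\mathbb P_2)+\log2.\tag{4.2}$$

We also use the bounded differences inequality [3]. If a function of $k$ independent variables changes by at most $1$ when one variable changes, then it falls $t$ or more below its mean with probability at most $e^{-2t^2/k}$.

*Proof of Proposition 1.* Suppose the statement fails for some $\varepsilon$. Then there is a sequence of counterexamples with $n\to\infty$ and $\delta\to0$. All asymptotic notation refers to this sequence. Put

$$\omega=\lceil\delta n\rceil=o(n),\qquad s=\lceil(p+\varepsilon)n\rceil.$$

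The event $\mathcal A_0$ in the proposition has probability at least $e^{-\omega}$. For $\xi\in\mathcal A_0$ choose $u(\xi)\in D$ with $\|u(\xi)-\xi\|^2\le\omega$, and a set $S(\xi)$ of exactly $s$ linearly independent constraints that are tight at $u(\xi)$. For measurability, take the first admissible set in a fixed ordering and the nearest point of its face.

**Step 1. Choosing a scale.** We use the pinning method of [10, 14]. Draw $\xi$ from $\mathbb P(\cdot|\mathcal A_0)$, and then draw $j_1,j_2,\dots$ independently and uniformly from $S(\xi)$. By exchangeability, $H_l=H(j_{l+1}|j_1,\dots,j_l)$ is nonincreasing. It lies in $[\log s,\log n]$, an interval of length at most $\log(1/\varepsilon)$.

Let integers $\Lambda\to\infty$ so slowly that $\omega\Lambda^{3\Lambda}=o(n)$. For some $0\le i<\Lambda$, the number $k_0=\omega\Lambda^{3i}$ satisfies

$$H_{k_0}-H_{\Lambda^3k_0}\le\Lambda^{-1}\log(1/\varepsilon).$$

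Put $k=\Lambda k_0$ and $k_1=4\Lambda k$. Then $\omega=o(k)$, $k=o(n)$, and eventually $k_0+k_1\le\Lambda^3k_0$.

Given $(j_1,\dots,j_{k_0})=J_0$, the law of $\xi$ is $\mu=\mathbb P(\cdot|\mathcal A)$, where $\mathcal A=\mathcal A_0\cap\{J_0\subset S(\xi)\}$. Each later index has the law

$$\pi_j=p_j/s,\qquad p_j=\mu\{j\in S(\xi)\}.$$

Consider the relative entropy of the next $k_1$ indices with respect to the product measure $\pi^{k_1}$. Its average over $J_0$ is at most $k_1(H_{k_0}-H_{k_0+k_1})=o(k_1)$. The tuples with $\mathbb P(\mathcal A|\mathcal A_0)<\varepsilon^{k_0}/4$ have total probability at most $(\varepsilon n/s)^{k_0}/4\le1/4$. We can therefore fix $J_0$ such that this relative entropy is $o(k_1)$ and

$$\log(1/\mathbb P(\mathcal A))=o(k).\tag{4.3}$$

This choice has the following consequence. Let $\xi\sim\mu$, and let $Z$ be a finitely valued variable with $I(Z;\xi)=O(k)$. Given $(\xi,Z)$, let $J$ consist of $4k$ independent uniform draws from $S(\xi)$. Then

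$$\mathrm{KL}\big(\mathcal L(Z,J)\,\|\,\mathcal L(Z)\otimes\pi^{4k}\big)=o(k).\tag{4.4}$$

Indeed, for $\Lambda$ such blocks taken together, the corresponding relative entropy is at most $o(k_1)+I(Z;\xi)=o(\Lambda k)$. By superadditivity of relative entropy with respect to a product measure, it is at least $\Lambda$ times the left side of (4.4).

For a tuple $J$, let $P_J$ be the orthogonal projection onto $V_J=\operatorname{span}\{a_j:j\in J\}$. Put $\Pi=\mathbb EP_J$ for $J\sim\pi^k$. Since each $S(\xi)$ is linearly independent, $\pi\{j:a_j\in V\}\le\dim V/s$ for every subspace $V$. Hence

$$\operatorname{tr}\Pi\ge k-k^2/s=k-o(k).\tag{4.5}$$

Along a subsequence, either $\operatorname{tr}\Pi^2=o(k)$, or $\operatorname{tr}\Pi^2\ge\gamma k$ for a constant $\gamma>0$. Step 2 excludes the first case. Steps 3 and 4 exclude the second.

**Step 2. The case $\operatorname{tr}\Pi^2=o(k)$.** We shall find constraints to which Lemma 3 applies. Take the Hoeffding decomposition [5] of $P_J$, for $J\sim\pi^k$, in the Hilbert–Schmidt norm:

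$$P_J=\Pi+\sum_{j\in J}Q(j)+\text{terms of order at least }2.$$

Sums over tuples count repetitions. Let $\sigma_r^2$ be the total mean square of the terms of order $r$. By (4.5),

$$\sum_{r\ge1}\sigma_r^2=\operatorname{tr}\Pi-\operatorname{tr}\Pi^2=k-o(k).$$

Let $J^\circ\sim\pi^{k-1}$. Let $\hat a_j$ be the normalized component of $a_j$ orthogonal to $V_{J^\circ}$, or zero if that component vanishes. Put $B=\sum_j\pi_j\hat a_j\hat a_j^T$. Since $P_{(J^\circ,j)}=P_{J^\circ}+\hat a_j\hat a_j^T$, we have, for an independent $j\sim\pi$,

$$\sum_{r\ge1}r\sigma_r^2=k\,\mathbb E\|\hat a_j\hat a_j^T-B\|_{HS}^2\le k.$$

Thus $\sum_{r\ge2}r\sigma_r^2\le2\sum_r(r-1)\sigma_r^2=o(k)$. It follows that

$$\mathbb E\Big\|P_J-\Pi-\sum_{j\in J}Q(j)\Big\|_{HS}^2=o(k),\qquad\mathbb E\|\hat a_j\hat a_j^T-B-Q(j)\|_{HS}^2=o(1).\tag{4.6}$$

Let $\delta_1\le1$ be given by Lemma 3 for $\varepsilon/2$, and fix an integer $L\ge3/\delta_1$. Draw $J_1,\dots,J_L\sim\pi^k$ independently of each other and of $J^\circ$. Put

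$$P_l=P_{J_l},\qquad X_l=\sum_{j\in J_l}\hat a_j\hat a_j^T.$$

Write $\approx$ between two random matrices if the expected trace norm of their difference is $o(k)$. Given $J^\circ$, the matrices $\hat a_j\hat a_j^T-B-Q(j)$ from different draws are independent and centered. So (4.6) shows that $X_l-X_{l'}-P_l+P_{l'}$ has mean square Hilbert–Schmidt norm $o(k)$. Its rank is at most $4k$, whence

$$X_l-X_{l'}\approx P_l-P_{l'}.\tag{4.7}$$

For $l\ne l'$ we have $\mathbb E\operatorname{tr}P_lP_{l'}=\operatorname{tr}\Pi^2=o(k)$. Multiplying (4.7) by $P_l$ and taking traces gives

$$\mathbb E\operatorname{tr}P_lX_l-\mathbb E\operatorname{tr}P_lX_{l'}=k-o(k).$$

Both traces lie in $[0,k]$. Hence $\mathbb E\operatorname{tr}P_lX_{l'}=o(k)$ and $\mathbb E\operatorname{tr}(\mathrm{Id}-P_l)X_l=o(k)$. The trace norm of $X_l-P_lX_lP_l$ is at most $2\sqrt{k\operatorname{tr}(\mathrm{Id}-P_l)X_l}$. Therefore

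$$X_l\approx P_lX_lP_l\approx P_l+P_l(X_{l'}-P_{l'})P_l\approx P_l.$$

The matrix $Y=\sum_lP_l$ has at most $Lk$ nonzero eigenvalues. The expected sum of their squared distances from $1$ is at most $\mathbb E(\operatorname{tr}Y^2-2\operatorname{tr}Y)+Lk=o(k)$. Since $X_*:=\sum_lX_l\approx Y$, we obtain

$$\mathbb E\operatorname{tr}(X_*-\mathrm{Id})_+=o(k),\qquad\mathbb E\operatorname{tr}X_*=Lk-o(k).$$

Also $\sum_j\pi_jp_j=\sum_jp_j^2/s\ge s/n\ge p+\varepsilon$ by the Schwarz inequality. By the inequalities of Markov and Chebyshev, we can fix the draws so that:

- the eigenvalues of $X_*$ exceeding $2$ have sum $o(k)$;
- $\operatorname{tr}X_*=Lk-o(k)$;
- the average of $p_j$ over the $Lk$ draws is at least $p+\varepsilon-o(1)$.

Let $E$ be the span of the eigenvectors of $X_*$ with eigenvalues exceeding $2$. Let $v_j$ be the component of $\hat a_j$ orthogonal to $E$. Summing over the draws, we have $\sum v_jv_j^T\preceq2\,\mathrm{Id}$ and $\sum\|v_j\|^2=Lk-o(k)$.

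Discard the $o(k)$ draws with $\|v_j\|<1/2$. For each of the remaining $n'=Lk-o(k)$ draws, a positive multiple of $a_j$ lies in $v_j+W$, where $W=V_{J^\circ}+E$. Eventually $\dim W\le2k\le\delta_1n'$ and $\omega\le\delta_1n'$.

By Lemma 3 and (4.3), the $\mu$-probability that more than $(p+\varepsilon/2)n'$ of these draws belong to $S(\xi)$ is at most $Ce^{-\delta_1n'}/\mathbb P(\mathcal A)=o(1)$. So their average $p_j$ is at most $p+\varepsilon/2+o(1)$. This is a contradiction.

**Step 3. The case $\operatorname{tr}\Pi^2\ge\gamma k$: a small set of coordinates.** Put $C_1=1+\log(1/\varepsilon)$. Fix $h\in(0,1]$ with $\log(1/(C_0\sqrt h))\ge16C_1/\gamma$. We claim that there is a set $\Gamma$ of at most $k/h$ coordinates whose coordinate projection $R_\Gamma$ satisfies

$$\operatorname{tr}R_\Gamma\Pi\ge\gamma k/8.\tag{4.8}$$

Under $\pi^k$, the variable $\operatorname{tr}P_J\Pi$ has mean at least $\gamma k$ and changes by at most $1$ when one index changes. So it is below $\gamma k/2$ with probability at most $e^{-\gamma^2k/2}$.

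Now draw $J$ instead as $k$ samples from $S(\xi)$, with $\xi\sim\mu$. By (4.2) and (4.4), we still have $\operatorname{tr}P_J\Pi\ge\gamma k/2$ with probability $1-o(1)$. As in Step 1, with probability at least $3/4$ the tuple satisfies $\mu\{J\subset S(\xi)\}\ge\varepsilon^k/4$. Fix a tuple with both properties.

On $\mathcal A\cap\{J\subset S(\xi)\}$ the vector $P_Ju(\xi)$ has a fixed value $b$, since all the constraints in $J$ are tight. By (4.3), eventually

$$\mathbb P\{\|P_J(\xi-b)\|^2\le\omega\}\ge e^{-C_1k}.$$

Let $h_i$ be the diagonal entries of $P_J$. Lemma 4 and $\omega=o(k)$ give $\sum_{h_i\le h}h_i\le\gamma k/8$. The set $\Gamma=\{i:h_i>h\}$ has at most $k/h$ elements. Inserting $\mathrm{Id}=R_\Gamma+(\mathrm{Id}-R_\Gamma)$ between the two factors below, we get

$$\gamma k/2\le\|\Pi^{1/2}P_J\|_{HS}^2\le2\operatorname{tr}R_\Gamma\Pi+2\sum_{i\notin\Gamma}h_i.$$

This proves (4.8).

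**Step 4. Resampling these coordinates.** Draw $\xi\sim\mu$. Obtain $\xi'$ by keeping the coordinates outside $\Gamma$ and redrawing the others from their conditional law under $\mu$. Then $\xi'\sim\mu$.

Let $(\xi^0,\xi'^0)$ be constructed in the same way from the original product law. The relative entropy of the first pair with respect to the second is

$$\mathbb E_\mu\log\frac1{\mathbb P(\mathcal A)\,\mathbb P(\mathcal A\,|\,\xi_{\Gamma^c})}\le2\log\frac1{\mathbb P(\mathcal A)}=o(k),\tag{4.9}$$

by Jensen's inequality and $\mathbb E_\mu[1/\mathbb P(\mathcal A|\xi_{\Gamma^c})]\le1/\mathbb P(\mathcal A)$.

Put $c_1=\sigma\sqrt\gamma/15$. Round each coordinate of $\xi'-\xi$ to the nearest multiple of $c_1\sqrt h$, and call the result $Z$. Then

$$\|Z-(\xi'-\xi)\|\le c_1\sqrt k,\qquad H(Z)=O(k).$$

Define $Z^0$ from $\xi'^0-\xi^0$ in the same way.

Given $(\xi,\xi')$, independently draw $4k$-tuples $J^+$ from $S(\xi)$ and $J^-$ from $S(\xi')$. We have

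$$I((Z,J^-);\xi)\le I((Z,J^-);(\xi,\xi'))\le H(Z)+4k\log(n/s)=O(k).$$

Apply (4.4) first to $\xi'$ and $Z$, and then to $\xi$ and $(Z,J^-)$. With (4.9), the chain rule gives

$$\mathrm{KL}\big(\mathcal L(Z,J^-,J^+)\,\|\,\mathcal L(Z^0)\otimes\pi^{4k}\otimes\pi^{4k}\big)=o(k).\tag{4.10}$$

Adjoin independent uniform signs $\epsilon_1,\dots,\epsilon_{4k}$ to both laws. Let $j_l$ be the $l$-th entry of $J^{\epsilon_l}$, and let $\mathcal C$ be the cone generated by the vectors $\epsilon_la_{j_l}$. Let $\mathcal B$ be the event that the projection of the first component ($Z$ or $Z^0$) onto $\mathcal C$ has norm at most $2c_1\sqrt k$.

Under the first law in (4.10), both $u(\xi)$ and $u(\xi')$ lie in $D$. Hence $\langle a_j,u(\xi')-u(\xi)\rangle$ is nonpositive for $j\in S(\xi)$ and nonnegative for $j\in S(\xi')$. So $u(\xi')-u(\xi)$ has zero projection onto $\mathcal C$. This vector is within $c_1\sqrt k+2\sqrt\omega$ of $Z$, and the projection is $1$-Lipschitz. Thus eventually $\mathcal B$ has probability $1$.

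Under the second law, the indices $j_l$ are independent samples from $\pi$, independent of the signs and of $Z^0$. By Lemma 5 we may replace $\mathcal C$ by the span of a uniformly random subset of the $4k$ vectors. Each of the following statements then fails with probability at most $Ce^{-ck}$.

1. The subset has at least $k$ members. Its first $k$ members form a tuple $J\sim\pi^k$, independent of $(\xi^0,\xi'^0)$.
2. We have $\operatorname{tr}R_\Gamma P_J\ge\gamma k/16$. This follows from (4.8) and bounded differences.
3. We have $\|P_J(\xi'^0-\xi^0)\|\ge4c_1\sqrt k$. Indeed, given $J$ as in 2, the mean square of this norm is at least $2\sigma^2\gamma k/16\ge25c_1^2k$. By (3.1) its variance is $O(1)$, so its mean is at least $(5-o(1))c_1\sqrt k$. Now apply (3.1) again.

Together they give $\|P_JZ^0\|\ge3c_1\sqrt k$. So $\mathcal B$ has probability at most $Ce^{-ck}$ under the second law. This contradicts (4.2) and (4.10), and Proposition 1 is proved. ∎

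## 5. ESTIMATING THE SPARSITY FOR SMOOTH NOISE

Fix the inputs and let $\phi(y)=Ac$ be the fitted vector of (1.1). By (2.1), $y-\phi(y)$ is the projection of $y$ onto $\{r:\|A^Tr\|_\infty\le\lambda m/2\}$. Therefore

$$\|\phi(y)-\phi(y')\|^2\le\langle\phi(y)-\phi(y'),y-y'\rangle.\tag{5.1}$$

By [4, Theorem 1 and Corollary 1], for every matrix $A$ and Lebesgue almost every $y$,

$$N(\mathbf z,\lambda)=\operatorname{div}\phi(y).\tag{5.2}$$

Write $\bar y=(f_\rho(x_i))_i$ and $\xi=y-\bar y$. Expectations in this section are conditional on the inputs.

*Proof of Theorem 3(a).* Partition $X$ into $k\le C_\eta r^{-\eta}$ sets of diameter at most $2r$. Let $P$ be the orthogonal projection that averages a vector over the sample points of each set. The entries of $(\mathrm{Id}-P)a_j$ are bounded by $C_\beta(2r)^\beta$.

Put $T(\zeta)=\max_j|\langle(\mathrm{Id}-P)a_j,\zeta\rangle|$. Suppose $\zeta$ has independent centered coordinates with variances at most $v$. A direct computation, and symmetrization with the maximal inequality for Rademacher sums, give respectively

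$$\mathbb E\|P\zeta\|^2\le vk,\qquad\mathbb ET(\zeta)\le2C_\beta(2r)^\beta\sqrt{2vm\log(2m)}.\tag{5.3}$$

Let $\Delta=\phi(y)-\phi(\bar y)$ and $R=M^2/\lambda$. By (2.2), for every $\zeta$,

$$\langle\zeta,\Delta\rangle\le\|P\zeta\|\,\|\Delta\|+2RT(\zeta).\tag{5.4}$$

Taking $\zeta=\xi$ and using (5.1), we get $\|\Delta\|^2\le\|P\xi\|^2+4RT(\xi)$.

Let $q_i$ be the density of $y_i$ and put $\psi_i=-q_i'(y_i)/q_i(y_i)$. These variables are independent and centered, with variances at most $F$. Integrating (5.2) by parts gives $\mathbb EN(\mathbf z,\lambda)=\mathbb E\langle\psi,\Delta\rangle$. By (5.3) and (5.4),

$$\mathbb EN(\mathbf z,\lambda)\le\tfrac12\mathbb E\|P\psi\|^2+\tfrac12\mathbb E\|\Delta\|^2+2R\,\mathbb ET(\psi)\le C\Big(r^{-\eta}+\frac{r^\beta\sqrt{m\log(2m)}}\lambda\Big).$$

Choose $r=\big(\lambda^2/(m\log(2m))\big)^{1/(2\eta+2\beta)}$. ∎

*Proof of Theorem 3(b).* Let $\rho_X$ be uniform. Let $f_\rho:X\to[0,1]$ be Lipschitz, equal to $1$ where the first coordinate is at most $1/4$, and equal to $0$ where it is at least $1/2$. Let the noise be additive with density $q(w)=\cos^2(\pi w/2)$ on $[-1,1]$. Its Fisher information is $\pi^2$.

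We have $0\le\int_w^1tq(t)\,dt\le q(w)$, and $\partial_i\phi_i\ge0$ by (5.1). Integration by parts gives

$$\mathbb EN(\mathbf z,\lambda)\ge\mathbb E\langle\xi,\phi(y)\rangle\ge\mathbb EV(y)-V(\bar y),\tag{5.5}$$

where

$$V(y)=\max_c\big\{\langle y,Ac\rangle-\tfrac12\|Ac\|^2-\tfrac12\lambda m\|c\|_1\big\}.$$

The second inequality follows by using the maximizer for $y$ as a competitor for $\bar y$.

Let $k$ be the largest power of $2$ not exceeding $(m/\lambda^2)^{\eta/(2\eta+2\beta)}$. In the half of $X$ where the first coordinate is at least $1/2$, choose $2k$ disjoint cubes with side of order $k^{-1/\eta}$. Let $\chi_l:X\to[0,1]$ be supported in the $l$-th cube, equal to $1$ on the concentric cube of half the side, and have Lipschitz constant $O(k^{1/\eta})$.

Let $\mathsf H$ be a Hadamard matrix of order $k$, and let $(h_{il})$ be the $k\times2k$ matrix $(\mathsf H,-\mathsf H)$. The kernels

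$$K_m(x,t)=8\lambda f_\rho(x)+k^{-\beta/\eta}\sum_{i\le k}\sum_{l\le2k}h_{il}\chi_i(x)\chi_l(t)$$

are uniformly bounded and uniformly Hölder of order $\beta$ in both variables.

Since $k\le m^{\eta/(\eta+\beta)}$, Chernoff's bound shows that, with probability tending to $1$, each inner cube contains at least $c_2m/k$ inputs and $\|\bar y\|^2\ge m/8$. Fix such inputs.

For any $c$, put $w=8\lambda\sum_jc_j$. The two parts of $K_m$ are never both nonzero at the same $x$. Hence

$$V(\bar y)\le V_0:=\max_w\big\{\|\bar y\|^2(w-w^2/2)-mw/16\big\},$$

and the maximum is attained at some $w_0\in[1/2,1]$.

The convex hull of the columns of $(\mathsf H,-\mathsf H)$ contains the Euclidean unit ball, because $\|\mathsf H^{-1}z\|_1\le\|z\|$. Use one center from each inner cube. For every $z$ with $\|z\|\le k^{-\beta/\eta}/(16\lambda)$, we can then find $c\ge0$ with

$$8\lambda\sum_jc_j=w_0,\qquad Ac=w_0\bar y+\sum_{i\le k}z_i\chi_i.$$

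Here $\chi_i$ is identified with its vector of sample values.

The choice $z_i=c_3\sqrt{k/m}\,\operatorname{sign}\langle\xi,\chi_i\rangle$ is admissible for $0<c_3\le1/16$. By Khintchine's inequality, $\mathbb E|\langle\xi,\chi_i\rangle|\ge c_4\sqrt{m/k}$. Therefore

$$\mathbb EV(y)\ge V_0+c_3c_4k-c_3^2k/2.$$

Take $c_3=\min\{c_4,1/16\}$, apply (5.5), and average over the inputs. ∎

## 6. DERIVING THE LIMITING FRACTION

*Proof of Theorem 1.* Take $\delta$ from Proposition 1 for $\varepsilon/2$. We may decrease it so that $\delta\le\varepsilon/2$. Given the inputs, the outputs are independent with laws in $\mathcal M$.

If $N(\mathbf z,\lambda)>(p+\varepsilon)m$, one of the polyhedra of Lemma 1 contains a point of rank at least $(p+\varepsilon/2)m$ within $\sqrt{\delta m}$ of $y$. By Proposition 1 with $n=m$, this has probability at most $e^{\delta m/2}e^{-\delta m}$. The almost sure statement follows from the Borel–Cantelli lemma. ∎

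*Proof of Theorem 2.* Let $y^*=\max\operatorname{supp}\nu$. We may assume $\nu(\{y^*\})>0$. Call an index $j$ *extreme* if $y_j=y^*$.

Let $B_g(x,t)$ be $1$ if $x,t\in X$ lie in the same one of the $2^g$ pieces of generation $g$, and $0$ otherwise. The pieces are separated. So $B_g$ extends to a kernel $\sum_C\chi_C(x)\chi_C(t)$ with $\chi_C\in C_c^\infty(\mathbb R)$. We construct

$$K=\sum_{l\ge0}\delta_lB_{g_l},\qquad\delta_0=1,\quad\delta_l>0,\quad0=g_0<g_1<\cdots,$$

together with sample sizes $m_0<m_1<\cdots$.

Suppose the partial sum $K_l$ up to index $l$ has been chosen. Let $G$ be the matrix of its values on pairs of pieces $C$ of generation $g_l$. Then $G\succeq\delta_l\mathrm{Id}$, and $G\mathbf 1$ is a positive multiple of $\mathbf 1$. For a sample of size $m$, let $m_C$, $\bar y_C$ and $t_C$ be the number of inputs, the mean output and the number of extreme indices in $C$.

Consider (1.1) with the matrix

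$$A_\delta=(K_l(x_i,x_j))_{i,j}+\delta\,\mathrm{Id}.$$

We look for a minimizer with $c_j=b_C/t_C$ for extreme $j$ with $x_j\in C$, and $c_j=0$ for all other $j$. For such $c$, the quantity $g_j$ in (2.1) takes the same value at all extreme indices of a piece. Requiring these values to be $1$ gives a square linear system for $b$, with coefficients continuous in $\delta$. At $\delta=0$ it reads

$$2G\operatorname{diag}(m_C/m)\big((\bar y_C)_C-Gb\big)=\lambda_m\mathbf 1.$$

Almost surely, for all large $m$ every $t_C$ is positive and this system is nonsingular. Its solution tends to $(\int y\,d\nu)G^{-1}\mathbf 1$, which has positive entries. Fix $m=m_l$, larger than the previous sample sizes, such that with probability at least $1-2^{-l}$ all $t_C$ and all entries of the solution are positive.

For such a sample, the solution remains positive and bounded for small $\delta>0$. If $j$ is not extreme and $x_j\in C$, comparison with an extreme index of $C$ gives

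$$g_j=1-\frac{2\delta}{\lambda_mm}\Big(y^*-y_j-\frac{\delta b_C}{t_C}\Big).$$

This lies in $(-1,1)$ for small $\delta>0$. Thus (2.1) holds. Since $A_\delta$ is positive definite, the minimizer is unique, and its support is exactly the set of extreme indices.

Choose $\delta_l^*>0$ such that, with probability at least $1-2^{1-l}$, this conclusion holds for all $0<\delta\le\delta_l^*$. Next choose the generation $g_{l+1}$ so large that, with probability at least $1-2^{-l}$, the $m_l$ inputs lie in distinct pieces of that generation. Finally choose

$$0<\delta_{l+1}\le2^{-l-1}\min\big\{\delta_0^*,\dots,\delta_l^*,\ \|B_{g_{l+1}}\|_{C^{l+1}(\mathbb R^2)}^{-1}\big\}.$$

The resulting kernel is $C^\infty$ and positive semi-definite. When the $m_l$ inputs are separated as above, its matrix is $A_\delta$ with $\delta=\sum_{i>l}\delta_i\le\delta_l^*$. By the Borel–Cantelli lemma, almost surely for all large $l$, the number $N(\mathbf z,\lambda_{m_l})$ at sample size $m_l$ equals the number of extreme indices. The law of large numbers gives the stated bound.

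It remains to check the hypotheses of [21]. The covering condition and condition $L_\tau$ hold with $\eta=\tau=\log2/\log3$, and $K$ is Lipschitz. The constant function $f_\rho$ is an eigenfunction of the self-adjoint integral operator $L_K$, with eigenvalue $\sum_l\delta_l2^{-g_l}>0$. So it lies in the range of $L_KL_K^T$. ∎

## REFERENCES

1. K. Ball, Volumes of sections of cubes and related problems, in: *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376, Springer, 1989, 251–260.
2. P. J. Bickel, Y. Ritov and A. B. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, *Ann. Statist.*, **37** (2009), 1705–1732.
3. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
4. C. Dossal, M. Kachour, M. J. Fadili, G. Peyré and C. Chesneau, The degrees of freedom of the Lasso for general design matrix, *Statist. Sinica*, **23** (2013), 809–828; arXiv:1111.1162.
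5. B. Efron and C. Stein, The jackknife estimate of variance, *Ann. Statist.*, **9** (1981), 586–596.
6. X. Guo and D. X. Zhou, An empirical feature-based learning algorithm producing sparse approximations, *Appl. Comput. Harmon. Anal.*, **32** (2012), 389–400.
7. G. Halász, Estimates for the concentration function of combinatorial number theory and probability, *Period. Math. Hungar.*, **8** (1977), 197–211.
8. Y. Han, Y. Shen and Y. Wu, Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions, arXiv:2610.40566, 2026.
9. H. Jiang, Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures, arXiv:2610.01088, 2026.
10. A. Montanari, Estimating random variables from random sparse observations, *Eur. Trans. Telecommun.*, **19** (2008), 385–403.
11. A. M. Odlyzko, On subspaces spanned by random selections of ±1 vectors, *J. Combin. Theory Ser. A*, **47** (1988), 124–133.
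12. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, Exp. 5.
13. Y. Polyanskiy and Y. Wu, Self-regularizing property of nonparametric maximum likelihood estimator in mixture models, arXiv:2008.08244, 2020.
14. P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proc. SODA*, 2012, 373–387.
15. M. Rudelson and R. Vershynin, Small ball probabilities for linear images of high-dimensional distributions, *Int. Math. Res. Not.*, (2015), 9594–9617.
16. L. Shi, Y. L. Feng and D. X. Zhou, Concentration estimates for learning with ℓ¹-regularizer and data dependent hypothesis spaces, *Appl. Comput. Harmon. Anal.*, **31** (2011), 286–302.
17. L. Shi, X. Huang, Y. Feng and J. A. K. Suykens, Sparse kernel regression with coefficient-based $\ell_q$-regularization, *J. Mach. Learn. Res.*, **20** (2019), 1–44.
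18. I. Steinwart, Sparseness of support vector machines: some asymptotically sharp bounds, *Advances in Neural Information Processing Systems*, **16** (2003).
19. M. Talagrand, A new look at independence, *Ann. Probab.*, **24** (1996), 1–34.
20. J. G. Wendel, A problem in geometric probability, *Math. Scand.*, **11** (1962), 109–111.
21. Q. W. Xiao and D. X. Zhou, Learning by nonsymmetric kernels with data dependent spaces and ℓ¹-regularizer, *Taiwanese J. Math.*, **14** (2010), 1821–1836.
22. H. Zou, T. Hastie and R. Tibshirani, On the "degrees of freedom" of the lasso, *Ann. Statist.*, **35** (2007), 2173–2192.
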